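# SHARP AND UNIFORM ANGLE CONTRACTION BY POOLING LAYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A randomly initialized ReLU layer followed by pooling makes its inputs nearly parallel. For one fixed pair of inputs and pools of size $n$, the cosine similarity is known to be $1-O(1/n)$ under average pooling and $1-O(1/\log n)$ under max pooling. We determine the contraction of all pairs at once. When the number of pools exceeds a threshold, every output angle is a deterministic function of the input angle, up to a small relative error. In input dimension $D$, the threshold has order $D$ for average pooling. For max pooling it has order $D\log n$ if $D\ge\log n$, and $D^2\log^2(e\log n/D)$ otherwise. These orders are optimal. Well above the threshold, max pooling sends all pairs that are not nearly parallel to asymptotically the same angle, $\pi/(\sqrt{12}\log n)$. We also find the order of the largest output angle at every width, and the sharp rates for convolutional layers on Gaussian images.

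## 1 INTRODUCTION

Random neural networks distort the geometry of their inputs in a systematic way. A wide ReLU layer transforms cosine similarity by the arccosine kernel (Cho & Saul, 2009), and repeating the layer drives angles to zero (Jakub & Nica, 2024).

The paper *Contraction Property of Pooling Layer* (Anonymous), cited below as [CP], observes that one pooling layer already has this effect. Its Theorems 4.1 and 4.2 treat a fixed pair of inputs to a fully connected layer. They give $1-\rho=O(n^{-1})$ for average pooling and $1-\rho=O(\log^{-1}n)$ for max pooling. Its authors suspect that the second bound is not optimal. The bounds also leave open how the output angle depends on the input angle, and whether one draw of the weights contracts all inputs.

### 1.1 CONTRIBUTION

1. We determine how the contraction depends on the input angle. The rate for max pooling is $\log^{-2}n$, with constant $\pi^2/24$ (Theorem 4.1).
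2. Our main result shows that a single finite network follows this law for all pairs, including arbitrarily close ones, with small relative error (Theorem 4.2).
3. We show that the required width is optimal in both $D$ and $n$. We also give matching bounds on the largest output angle at every width (Theorem 4.4).
4. For convolutional layers on independent Gaussian $d\times d$ images, we obtain the rates $d^{-2}$ and $\log^{-2}d$ for every kernel size (Theorem 4.5). For arbitrary images, the contraction claimed in Corollary 4.3 of [CP] fails (Section 3).

### 1.2 RELATED WORK

Without pooling, uniform guarantees with additive error go back to Giryes et al. (2016). The closest result to Theorem 4.2 that we know is due to Xia & Zhou (2025). They control all distances under a Gaussian ReLU layer with relative error, at width proportional to $D$. Nachum et al. (2022) study similarity under convolutional layers. Pooling adds a difficulty: the fluctuations of a feature are much smaller than its mean, and errors must be small relative to those fluctuations.

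For max pooling, Mroueh et al. (2015) prove risk bounds for random maxout features. They observe numerically that output distances first grow linearly and then saturate. Theorems 4.1 and 4.2 prove such a law for angles and locate the transition. Infinite-width kernels are discussed by Martens et al. (2021) and Liang et al. (2022). Bietti (2022) computes kernel moments under average pooling with independent patches.

For one fixed pair, the upper bound $O(\log^{-2}n)$ follows readily from the classical variance of a Gaussian maximum. The transition at correlation $1-\Theta(1/\log n)$ is familiar from Hüsler & Reiss (1989). The main new content here is the uniform law and its sharp width requirement.

Our proofs borrow three ideas. The hypercontractive treatment of Gaussian maxima follows Chatterjee (2014); see also Tanguy (2015). The increment estimate in Lemma B.1 is Schechtman's (1989; 2006). The use of VC entropy to bound Lipschitz constants of random ReLU networks appears in Geuchen et al. (2023).

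### 1.3 NOTATION

| Symbol | Meaning |
|---|---|
| $D,\ m,\ n$ | Input dimension, number of pools and pool size, each at least $2$ |
| $L$ | $\log(en)$, with natural logarithm |
| $S,\ \mathbf 1$ | The unit sphere of $\mathbb R^D$ and the all-ones vector of $\mathbb R^m$ |
| $\rho(a,b)$ | Cosine similarity, set to $0$ if either vector vanishes |
| $r(s),\ \hat r(s)$ | $\max(s,0)$ and $(\sqrt{1-s^2}+(\pi-\arccos s)s)/\pi$ |
| $g,\ g^\tau$ | Jointly Gaussian standard vectors with cross-covariance $\tau I$ |
| $\lVert a\rVert$ | Euclidean norm |
| $\lVert Y\rVert_p,\ \lVert Y\rVert_{\psi_2}$ | Moment norm $(\mathbb E\lvert Y\rvert^p)^{1/p}$ and sub-Gaussian norm |
| $c,\ C,\ \asymp$ | Positive absolute constants, which may change, and equality up to such constants |

## 2 THE PROBLEM SETTING

We use the one-hidden-layer models of [CP].

In the fully connected network (FCN), $W\in\mathbb R^{mn\times D}$ has independent standard normal entries. Split it into blocks $W_1,\dots,W_m$ of $n$ rows. The **pooling feature** is
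$$\Phi(x)=(\varphi(W_1x),\dots,\varphi(W_mx)),$$
where
$$\varphi(z)=n^{-1/2}\sum_j r(z_j)\quad\text{(average pooling)},\qquad \varphi(z)=\max_j r(z_j)\quad\text{(max pooling)}.$$
We have multiplied the average by $\sqrt n$, which changes no angle. Both functions $\varphi$ are then convex, positively homogeneous and $1$-Lipschitz.

Put $\mu=\mathbb E\varphi(g)$, $\sigma^2=\operatorname{Var}\varphi(g)$ and $\nu^2=\mu^2+\sigma^2$. The **contraction profile** is
$$\kappa(\tau)=V(\tau)/\nu^2,\qquad V(\tau)=\tfrac12\mathbb E\big(\varphi(g)-\varphi(g^\tau)\big)^2 .$$
It is the limit of $1-\rho(\Phi(x),\Phi(y))$ as $m\to\infty$ for a fixed pair with $\rho(x,y)=\tau$. Note that $\kappa(0)=\sigma^2/\nu^2$ and $\kappa\le2\kappa(0)$.

The **critical width** is
$$m_*=\begin{cases}D&\text{for average pooling},\\ DL&\text{for max pooling with }D\ge L,\\ D^2\log^2(eL/D)&\text{for max pooling with }D<L.\end{cases}$$
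For max pooling, $D\log(eL)\le m_*\le CDL$.

In the convolutional network (CNN), the input is a $d\times d$ image. Each channel applies an independent standard Gaussian $k\times k$ kernel with $k\le d$. It then applies $\varphi$ to all $n=d^2$ positions. Convolution is circular, as in Nachum et al. (2022).

## 3 EVIDENCE FROM EXAMPLES

### 3.1 CAN THE CONTRACTION BE THE SAME FOR ALL INPUTS?

Two examples show which hypotheses are needed.

In the FCN, suppose $m<D$. By the Borsuk–Ulam theorem, every weight matrix admits $x\in S$ with $\Phi(x)=\Phi(-x)$. So a law valid for all inputs requires a lower bound on the width.

In the CNN, let $x$ be the all-ones image and $y=-x$. If $s_i$ is the sum of the entries of kernel $i$, the max pooling features are $(r(s_i))_i$ and $(r(-s_i))_i$. They are orthogonal for every image size, and both are nonzero with probability $1-2^{1-m}$. Hence Corollary 4.3 of [CP] needs an assumption on the images. Zero padding does not restore the decay, because the features of this pair are then the same for all $d\ge k$.

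## 4 THEORETICAL ANALYSIS OF THE CONTRACTION

We first identify the profile.

**Theorem 4.1.** *For average pooling and $\tau\in[-1,1]$,*
$$\kappa(\tau)=\frac{\pi(1-\hat r(\tau))}{n+\pi-1}\asymp\frac{1-\tau}{n}.$$
*For max pooling,*
$$\kappa(\tau)\asymp\min\Big\{\frac{1-\tau}{L},\frac1{L^2}\Big\}.$$
*For max pooling, moreover, if $n\to\infty$ and $\delta_n\log n\to\infty$, then uniformly over $\tau\le1-\delta_n$,*
$$\kappa(\tau)=(1+o(1))\frac{\pi^2}{24\log^2n}.$$

The main theorem says that one finite network follows the profile on the entire input space.

**Theorem 4.2.** *Consider the FCN with either pooling. Let $0<\varepsilon\le1/2$ and $t\ge1$, and suppose*
$$m\ge C\varepsilon^{-2}\log^3(1/\varepsilon)\,(m_*+t^2).$$
*With probability at least $1-e^{-t}$, simultaneously for all nonzero $x,y\in\mathbb R^D$, the features are nonzero and*
$$(1-\varepsilon)\,\kappa(\rho(x,y))\le1-\rho(\Phi(x),\Phi(y))\le(1+\varepsilon)\,\kappa(\rho(x,y)).$$

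In particular, the inputs may be chosen after seeing the weights. For max pooling, the two theorems show that the output angle forgets the input angle.

**Corollary 4.3.** *Consider the FCN with max pooling. Let $n\to\infty$, $m/m_*\to\infty$ and $\delta_n\log n\to\infty$, with $D$ varying arbitrarily. With probability tending to one, uniformly over all nonzero $x,y$ with $\rho(x,y)\le1-\delta_n$,*
$$\angle(\Phi(x),\Phi(y))=(1+o(1))\frac{\pi}{\sqrt{12}\,\log n}.$$

The next theorem covers every width. Let $\Delta$ be the supremum of $1-\rho(\Phi(x),\Phi(y))$ over all pairs with nonzero features.

**Theorem 4.4.** *Consider the FCN with either pooling, and any $D,m,n\ge2$.*

*(a) For $t\ge1$, with probability at least $1-e^{-t}$,*
$$\Delta\le C\kappa(0)\Big(1+\frac{m_*+t^2}{m}\Big).$$
*For one fixed pair of nonzero inputs, the same bound holds without $m_*$.*

*(b) We have $\mathbb E\Delta\asymp\min\{1,\ \kappa(0)(1+m_*/m)\}$.*

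*(c) If $m\le cm_*$, the conclusion of Theorem 4.2 with $\varepsilon=1/2$ fails with probability at least $c$.*

For example, max pooling with $D\ge L$ has
$$\mathbb E\Delta\asymp\min\Big\{1,\ \frac1{\log^2n}+\frac{D}{m\log n}\Big\}.$$
A fixed pair enjoys the rate $\log^{-2}n$ at every width. The rate $\log^{-1}n$ of [CP] is that of the worst pair when $m\asymp D$.

Finally, consider the CNN. Let the pixel pairs $(x_j,y_j)$ be independent pairs of jointly normal variables with mean $0$, variance $1$ and correlation $\tau$. Following [CP], define the mean similarity
$$\mathcal C=\mathbb E[\Phi_1(x)\Phi_1(y)]\big/\mathbb E[\Phi_1(x)^2],$$
where the expectations include both the images and the kernel.

**Theorem 4.5.** *For either pooling, all $d\ge2$, $1\le k\le d$ and $\tau\in[0,1]$, we have $1-\mathcal C\asymp\kappa(\tau)$ with $n=d^2$. For average pooling, $\kappa(\tau)/3\le1-\mathcal C\le3\kappa(\tau)$.*

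For independent images and average pooling, this gives $1-\mathcal C\asymp d^{-2}$. The proof of Theorem 4.4 in [CP] gives $O(d^{-1})$ for $k=\sqrt d$.

## 5 DISCUSSION AND LIMITATION

The critical width has a simple source. An input can be aligned with the weights of one pool, which raises that coordinate by order $\sigma\sqrt{m_*}$. The ordinary fluctuations of all pools have total size $\sigma\sqrt m$. Theorem 4.2 shows that once the second quantity dominates the first, no other exceptional inputs remain.

We do not claim that the dependence on $\varepsilon$ or $t$ is optimal. All results concern one layer with Gaussian weights and no bias. For the CNN we treat only the mean similarity of Gaussian images. Section 3 shows that some restriction on the images is unavoidable.

## 6 CONCLUSION

Above an explicit width, which is optimal up to constants, a pooled random layer transforms all angles by one deterministic rule. Average pooling divides every angle by a factor of order $\sqrt n$. Max pooling divides angles below $1/\sqrt{\log n}$ by a factor of order $\sqrt{\log n}$, and sends all much larger angles to about $\pi/(\sqrt{12}\log n)$.

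## A PROOF OF THEOREM 4.1

For average pooling, independence of the coordinates and the arccosine formula give
$$V(\tau)=\frac{1-\hat r(\tau)}2,\qquad\mu^2=\frac n{2\pi},\qquad\sigma^2=\frac{\pi-1}{2\pi}.$$
Convexity of $\hat r$ gives $\tau\le\hat r(\tau)\le(1+\tau)/2$, and the first assertion follows.

For max pooling we prove a lemma that will also cover the CNN.

**Lemma A.1.** *Let $Z=Bg$ be indexed by an abelian group of order $n$, with $\mathbb EZ_iZ_j=\gamma_{i-j}$, $\gamma_0=1$, and $\gamma_u<1$ for $u\ne0$. Put*
$$\Gamma=\sum_u\gamma_u^2,\qquad M(g)=\max_jr(Z_j),\qquad v(\tau)=\tfrac12\mathbb E(M(g)-M(g^\tau))^2 .$$
*Then $\mathbb EM^2\le CL$, and $v(\tau)\le\min\{1-\tau,\ C\Gamma^{1/3}/L\}$ for $\tau\in[0,1]$. If $\Gamma\le6$, then also $\mathbb EM\ge c\sqrt L$, and $v(\tau)\ge c\min\{1-\tau,1/L\}$ for $\tau\in[0,1]$.*

*Proof.* The bound on $\mathbb EM^2$ follows from a union bound.

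Let $A_j$ be the set of $g$ for which $Z_j$ is positive and is the unique maximum. By stationarity, $\mathbb P(A_j)\le1/n$. The gradient of $M$ is row $j$ of $B$ on $A_j$, and it vanishes almost everywhere outside these sets.

The Hermite expansion gives $\mathbb EM(g)M(g^s)=\sum_l a_ls^l$ with $a_l\ge0$. Its derivative in $s$ is $\mathbb E\langle\nabla M(g),\nabla M(g^s)\rangle$. Thus, for $\tau\in[-1,1]$,
$$v(\tau)=\int_\tau^1q(s)\,ds,\qquad q(s)=\sum_{i,j}\gamma_{i-j}\,\mathbb P(g\in A_i,\ g^s\in A_j).\tag{1}$$
On $[0,1]$, the function $q$ is nondecreasing and takes values in $[0,1]$.

For $s\in[0,1]$, Gaussian hypercontractivity states that $\mathbb Ef_1(g)f_2(g^s)\le\|f_1\|_{1+s}\|f_2\|_{1+s}$. So each probability in (1) is at most $n^{-2/(1+s)}$. For $\lambda>0$, at most $n\Gamma/\lambda^2$ pairs have $\gamma_{i-j}>\lambda$. Hence
$$q(s)\le\lambda+\Gamma\lambda^{-2}n^{-(1-s)/2}.$$
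Take $\lambda=\Gamma^{1/3}n^{-(1-s)/6}$ and integrate:
$$\int_0^\tau q(s)\,ds\le\frac{12\,\Gamma^{1/3}\,n^{-(1-\tau)/6}}{\log n}\qquad(0\le\tau\le1).\tag{2}$$
The case $\tau=1$ of (2), together with $q\le1$, proves the upper bound on $v$.

Now let $\Gamma\le6$. Nazarov's inequality says that $\max_jZ_j$ lies in a given interval of length $\delta$ with probability at most $\delta(\sqrt{2\log n}+2)$ (Chernozhukov et al., 2017). Since $\mathbb P(M>0)\ge1/2$, it follows that $\mathbb P(|M-\mathbb EM|>c/\sqrt L)\ge1/4$. So $v(0)=\operatorname{Var}M\ge c/L$.

By (2), for a large constant $A$, the number $\delta_0=\min\{1,A/L\}$ satisfies $v(1-\delta_0)\ge v(0)/2$. Since $q$ is nondecreasing, for $\delta\in[0,1]$,
$$v(1-\delta)\ge\min\{1,\delta/\delta_0\}\,v(1-\delta_0)\ge c\min\{\delta,1/L\}.$$

At most $24$ elements $u$ have $\gamma_u>1/2$. A greedy choice therefore gives at least $n/24$ coordinates with pairwise correlations at most $1/2$. Sudakov's minoration gives $\mathbb EM\ge c\sqrt{\log\lceil n/24\rceil}$. Together with $\mathbb EM\ge(2\pi)^{-1/2}$, this proves $\mathbb EM\ge c\sqrt L$. ∎

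Apply the lemma to independent coordinates, for which $\Gamma=1$. It gives $\mu^2\asymp\nu^2\asymp L$, $\sigma^2\asymp1/L$, and $V(\tau)\asymp\min\{1-\tau,1/L\}$ for $\tau\ge0$. Here $q\ge0$ on all of $[-1,1]$, so $\sigma^2\le V(\tau)\le2\sigma^2$ for $\tau<0$. This proves the second assertion.

The maximum of $n$ independent standard normals has mean asymptotic to $\sqrt{2\log n}$ and variance asymptotic to $\pi^2/(12\log n)$ (Cramér, 1946, §28.6). Its negative part has second moment at most $2^{-n}$. Hence $\kappa(0)\sim\pi^2/(24\log^2n)$.

It remains to show that $V(\tau)-V(0)=o(1/L)$ uniformly. For $0\le\tau\le1-\delta_n$ this is (2). For $s\le0$, choose $u$ with $\mathbb P(g_1>u)=n^{-2/3}$. If $g$ and $g^s$ have the same maximizing index, then either one maximum is at most $u$, or some coordinate exceeds $u$ in both vectors. Slepian's inequality gives $\mathbb P(g_1>u,\ g_1^s>u)\le n^{-4/3}$. So $0\le q(s)\le2e^{-n^{1/3}}+n^{-1/3}$, which completes the proof. ∎

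For both poolings we have shown
$$\sigma\le1,\qquad\mu\asymp\nu,\qquad V(\tau)\asymp\min\{1-\tau,\sigma^2\}.\tag{3}$$

## B PROOF OF THEOREM 4.2

We use the following standard facts, for $p\ge1$. The first three are in Vershynin (2018, Chapters 4, 5 and 8). The fourth is in Ledoux & Talagrand (1991, Lemma 6.3 and Theorem 4.12).

- **Gaussian concentration.** A $1$-Lipschitz function $f$ satisfies $\|f(g)-\mathbb Ef(g)\|_p\le C\sqrt p$.
- **Dudley's inequality.** Suppose the $\psi_2$ norms of the increments of a process are bounded by a metric with covering numbers $N(h)$. Then its oscillation has $p$-norm at most $C(\int_0^\infty\sqrt{\log N(h)}\,dh+\sqrt p\,\mathrm{diam})$.
- **Covering numbers.** The sphere $S$ has an $h$-net of size at most $(1+2/h)^D$. For $h<1$, indicators of half-spaces through the origin of $\mathbb R^D$ have $N(h)\le(2/h)^{CD}$ in the mean-square metric of any probability measure.
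- **Symmetrization and contraction.** For independent processes $U_i$, independent random signs $\xi_i$, and a $K$-Lipschitz function $\chi$ with $\chi(0)=0$,
$$\Big\|\sup\Big|\sum_i\big(\chi(U_i)-\mathbb E\chi(U_i)\big)\Big|\Big\|_p\le CK\Big\|\sup\Big|\sum_i\xi_iU_i\Big|\Big\|_p .$$

We also use the elementary inequality
$$\big\|\max_{j\le N}|Y_j|\big\|_p\le e\max_{j\le N}\|Y_j\|_{p+\log N}.\tag{4}$$

In the next two lemmas, $F:\mathbb R^m\to\mathbb R$ is $1$-Lipschitz and $f=F\circ\Phi$. The function $\mathbb Ef$ is constant on $S$.

**Lemma B.1.** *For $x,y\in S$, we have $\|f(x)-f(y)\|_{\psi_2}\le C\|x-y\|$. For $0<h\le2$,*
$$\Big\|\sup_{x,y\in S,\ \|x-y\|\le h}|f(x)-f(y)|\Big\|_p\le Ch\sqrt{D\log(6/h)+p}.$$

*Proof.* The vectors $u=(x+y)/2$ and $v=(x-y)/2$ are orthogonal, so $Wu$ and $Wv$ are independent. Given $Wu$, the difference $f(x)-f(y)$ is an odd, $2$-Lipschitz function of $Wv$. Gaussian concentration gives the first claim.

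By Dudley's inequality, the oscillation of $f$ on a fixed cap of radius $2h$ has $p$-norm at most $Ch\sqrt{D+p}$. Apply (4) to the caps centered at an $h$-net. ∎

**Lemma B.2.** *For $x\in S$, we have $\|f(x)-\mathbb Ef(x)\|_p\le C\sigma p$. Moreover,*
$$\Big\|\sup_{x\in S}|f(x)-\mathbb Ef(x)|\Big\|_p\le C\sigma(\sqrt{m_*}+p).$$

*Proof.* For average pooling, $\sigma\asymp1$ and the first claim follows from Gaussian concentration.

For max pooling, $f(x)$ is a $1$-Lipschitz function of $m$ independent copies of $\max_jg_j$. This variable has variance at most $C/L$. Its density is log-concave, being proportional to the normal density times a power of the normal distribution function. A log-concave law on $\mathbb R$ has Poincaré constant at most $12$ times its variance (Bobkov, 1999). Products preserve this constant. Under Poincaré constant $P$, centered $1$-Lipschitz functions have $p$-norm at most $C\sqrt P\,p$ (Ledoux, 2001, Chapters 3 and 5). The first claim follows.

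Using one base point and Lemma B.1 with $h=2$, the supremum has $p$-norm at most $C\sigma p+C\sqrt{D+p}$. This suffices for average pooling. It also suffices for max pooling with $D\ge L$, because then $\sigma\sqrt{m_*}\asymp\sqrt D$ and $\sqrt p\le\sigma p+1/\sigma\le\sigma p+C\sqrt D$.

For max pooling with $D<L$, take an $h$-net with $h=\sqrt{D/L}$, and put $H=D\log(6/h)$. Then $D\le H\le C\sqrt{m_*}$. By (4) and Lemma B.1, the supremum has $p$-norm at most
$$C\sigma(H+p)+Ch\sqrt{H+p}\le C(H+p)/\sqrt L.\qquad∎$$

The next lemma controls arbitrarily close pairs. From now on in this appendix, assume $m\ge D$ and put
$$\Lambda=m_*+D\log(em/D).$$

**Lemma B.3.** *Fix $a\in\mathbb R^m$ with $\|a\|\le1$. The Lipschitz constant of $f=\langle a,\Phi\rangle$ on $S$ has $p$-norm at most $C\sqrt{\Lambda+p}$.*

*Proof for max pooling.* Splitting $a$ into positive and negative parts, we may assume $a\ge0$. Then $f$ is nonnegative, convex and positively homogeneous. Put
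$$h=\sqrt{D/(mL)},\qquad R=\sup_Sf,\qquad B=h^{-1}\sup_{x,y\in S,\ \|x-y\|\le h}|f(x)-f(y)|.$$
For orthonormal $u,v$, the unit vector $u'=(u+hv)/\sqrt{1+h^2}$ is within $h$ of $u$. By convexity, the one-sided derivative of $f$ at $u$ in direction $v$ is at most
$$\frac{\sqrt{1+h^2}\,f(u')-f(u)}h\le B+hR.$$
Integrating along great circles bounds the Lipschitz constant on $S$ by $\frac\pi2(B+hR)$.

Since $D\log(eL)\le m_*$, we have $D\log(6/h)\le C\Lambda$. So Lemma B.1 gives $\|B\|_p\le C\sqrt{\Lambda+p}$. Gaussian concentration at one point and Lemma B.1 give $\|R\|_p\le\mu\sqrt m+C\sqrt{D+p}$. Since $h\le1$ and $h\mu\sqrt m\le C\sqrt D$, the claim follows.

*Proof for average pooling.* Write $f(z)=\sum_\alpha\lambda_\alpha r(\langle w_\alpha,z\rangle)$, where the $w_\alpha$ are the rows of $W$ and $\sum\lambda_\alpha^2\le1$. Let $I_\alpha(z)$ be the indicator of $\langle w_\alpha,z\rangle>0$. Off the hyperplanes $w_\alpha^\perp$, the gradient of $f-\mathbb Ef$ is continuous and has norm at most
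$$\Omega=\sup_{z\in\mathbb Q^D}\Big\|\sum_\alpha\lambda_\alpha\big(I_\alpha(z)w_\alpha-\mathbb E[I_\alpha(z)w_\alpha]\big)\Big\|.$$
Hence $f-\mathbb Ef$ is $\Omega$-Lipschitz on $\mathbb R^D$, and $f$ is $\Omega$-Lipschitz on $S$.

Put $q=\lceil p+D\log5\rceil$. By a $1/2$-net of $S$, inequality (4) and symmetrization, it is enough to prove
$$\Big\|\sup_z\Big|\sum_\alpha\xi_\alpha\lambda_\alpha b_\alpha I_\alpha(z)\Big|\Big\|_q\le C\sqrt q$$
for each fixed $v\in S$, where $b_\alpha=\langle w_\alpha,v\rangle$.

Let $J$ index the $q$ largest $|\lambda_\alpha|$, or all indices if there are fewer than $q$. By Cauchy–Schwarz, the terms in $J$ contribute at most $(\sum_Jb_\alpha^2)^{1/2}$. This has $q$-norm at most $C\sqrt q$.

For the other terms, put $T^2=\sum_{\alpha\notin J}\lambda_\alpha^2b_\alpha^2$ and condition on $W$. The increments are sub-Gaussian for $CT$ times the mean-square metric of the measure giving mass $\lambda_\alpha^2b_\alpha^2/T^2$ to $w_\alpha$. The process vanishes at $z=0$. Dudley's inequality and the half-space covering bound give conditional $q$-norm at most $CT\sqrt q$.

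Outside $J$ we have $|\lambda_\alpha|\le q^{-1/2}$. So $T$ is a $q^{-1/2}$-Lipschitz function of $(b_\alpha)$ with mean at most $1$, and $\|T\|_q\le C$. ∎

*Proof of Theorem 4.2.* By homogeneity it suffices to treat distinct $x,y\in S$. Put $\ell=\min\{\|x-y\|,\sigma\}$ and
$$X=\frac{\Phi(x)-\Phi(y)}{\ell},\qquad Y_x=\frac{\Phi(x)-\mu\mathbf 1}{\sigma},\qquad Y=Y_x+Y_y.$$
Let $\mathcal U$ be the family of all vectors $X$, $X+Y$ and $X-Y$ as the pair varies. Coordinate $i$ of each member depends only on $W_i$.

Every $U\in\mathcal U$ is a sum of at most four vectors, each of the form $\pm Y_z$ with $z\in S$, or
$$Q=\frac{\Phi(x)-\Phi(y)}{\|x-y\|}.$$
Lemmas B.1 and B.2 therefore give $\|U_i\|_p\le Cp$, so the coordinates have exponential tails. Put $E_p=\sqrt\Lambda+p$. For each fixed unit vector $a$, Lemmas B.2 and B.3 give
$$\Big\|\sup_{U\in\mathcal U}|\langle a,U\rangle|\Big\|_p\le CE_p.\tag{5}$$

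**Step 1: large coordinates.** For $K>0$, let $e_K(U)$ be the distance from $U$ to $[-K,K]^m$. We claim that
$$\Big\|\sup_{U\in\mathcal U}e_K(U)\Big\|_p\le C\big(e^{-cK}\sqrt m+E_p\big).\tag{6}$$
Since $e_{K+K'}(U+U')\le e_K(U)+e_{K'}(U')$, we may treat the vectors $Y_z$ and $Q$ separately.

Exponential tails give $\mathbb Ee_K(Y_z)\le Ce^{-cK}\sqrt m$. Also, $\sigma e_K(Y_z)$ is a $1$-Lipschitz function of $\Phi(z)$. So Lemma B.2 proves the claim for $Y_z$.

For $Q$, take a $1/2$-net of the unit sphere in each coordinate subspace of $\mathbb R^m$. The subspaces of dimension $j$ contribute at most $(5em/j)^j$ points. Apply Lemma B.3, Markov's inequality and a union bound. For every $s\ge1$, with probability at least $1-e^{-s}$, the restriction $Q_I$ satisfies
$$\|Q_I\|\le A+C_1\sqrt{j\log(em/j)},\qquad A=C\sqrt{\Lambda+s},$$
for all $Q$ and all nonempty index sets $I$, where $j=|I|$.

Choose $I=\{i:|Q_i|>K\}$, which we may assume nonempty. Then $e_K(Q)\le\|Q_I\|$ and $K\sqrt j\le\|Q_I\|$. There are two cases.

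- If $C_1\sqrt{\log(em/j)}\le K/2$, then $\|Q_I\|\le2A$.
- Otherwise $j\le em\,e^{-cK^2}$. Since $j\log(em/j)\le C\sqrt{jm}$, we get $\|Q_I\|\le A+Ce^{-cK^2}\sqrt m$.

Integrating the tail in $s$ proves (6).

**Step 2: squared norms.** The function $\chi(s)=\min\{s^2,K^2\}$ is $2K$-Lipschitz, and $0\le s^2-\chi(s)\le4\,r(|s|-K/2)^2$. Consequently,
$$\sup_U\big|\|U\|^2-\mathbb E\|U\|^2\big|\le\sup_U\Big|\sum_i\big(\chi(U_i)-\mathbb E\chi(U_i)\big)\Big|+4\sup_Ue_{K/2}(U)^2+Cme^{-cK}.\tag{7}$$
Apply symmetrization and contraction, and then (5) conditionally on the signs. The first supremum on the right has $p$-norm at most $CK\sqrt m\,E_p$.

Let $\eta=c_0\varepsilon$ for a small constant $c_0$, and take $p=t+2$. Take $K=C\log(1/\eta)$ so that the factors $e^{-cK}$ above are at most $\eta$. The width assumption then implies $KE_p\le\eta\sqrt m$. For the term $D\log(em/D)$ in $\Lambda$, this uses $m_*\ge D$ and the fact that $\log(es)/s$ decreases for $s\ge1$.

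Apply Markov's inequality to four quantities: the two suprema on the right of (7), the supremum in (5) with $a=\mathbf 1/\sqrt m$, and the supremum in Lemma B.2 with $F=\|\cdot\|$. For the last one, $\mathbb E\|\Phi(x)\|$ is within $C\sigma$ of $\nu\sqrt m$, because the variance of $\|\Phi(x)\|$ is at most $C\sigma^2$. With probability at least $1-4e^{-p}\ge1-e^{-t}$, for all $U\in\mathcal U$ and $x\in S$,
$$\big|\|U\|^2-\mathbb E\|U\|^2\big|\le C\eta m,\qquad|\langle\mathbf 1,U\rangle|\le C\eta m,\qquad\|\Phi(x)\|=(1+O(\eta))\nu\sqrt m.\tag{8}$$

**Step 3: angles.** Let $\tau=\langle x,y\rangle$. By (3), $V(\tau)\asymp\ell^2$, so $\mathbb E\|X\|^2=2mV(\tau)/\ell^2\asymp m$. Hence (8) gives
$$\|\Phi(x)-\Phi(y)\|^2=(1+O(\eta))\,2mV(\tau).$$
The inner product $\langle X,Y\rangle=(\sigma/\ell)(\|Y_x\|^2-\|Y_y\|^2)$ has mean zero. Applying (8) to $X\pm Y$ and subtracting gives $|\langle X,Y\rangle|\le C\eta m$. Therefore
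$$\big|\|\Phi(x)\|^2-\|\Phi(y)\|^2\big|=\ell\,|\langle X,\ 2\mu\mathbf 1+\sigma Y\rangle|\le C\eta\ell\nu m.$$
Dividing by the sum of the norms and squaring gives $(\|\Phi(x)\|-\|\Phi(y)\|)^2\le C\eta^2mV(\tau)$. Finally,
$$1-\rho(\Phi(x),\Phi(y))=\frac{\|\Phi(x)-\Phi(y)\|^2-(\|\Phi(x)\|-\|\Phi(y)\|)^2}{2\|\Phi(x)\|\,\|\Phi(y)\|}=(1+O(\eta))\frac{V(\tau)}{\nu^2}.$$
Choosing $c_0$ small enough completes the proof. ∎

## C PROOF OF COROLLARY 4.3

Since $m/m_*\to\infty$, Theorem 4.2 applies with $\varepsilon\to0$ and $t\to\infty$ sufficiently slowly. By Theorem 4.1, the output angles $\theta$ in question satisfy $1-\cos\theta=(1+o(1))\pi^2/(24\log^2n)$ uniformly. Now use $1-\cos\theta\sim\theta^2/2$. ∎

## D PROOF OF THEOREM 4.4

**Upper bounds.** For nonzero vectors, $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|b\|$. Comparing both features with $\mu\mathbf 1$ gives, for $x,y\in S$,
$$1-\rho(\Phi(x),\Phi(y))\le\frac8{\mu^2m}\max_{z\in\{x,y\}}\|\Phi(z)-\mu\mathbf 1\|^2 .$$
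This also holds if a feature vanishes. Apply Lemma B.2 to $f(z)=\|\Phi(z)-\mu\mathbf 1\|$, whose mean is at most $\sigma\sqrt m$. Its two estimates give both statements in (a). Since $\Delta\le1$, the case $p=2$ gives the upper bound in (b).

**The bound $\mathbb E\Delta\ge c\kappa(0)$.** Let $a,b$ be the features of two fixed orthonormal inputs. They are independent and identically distributed, and each is nonzero with probability at least $1/2$. Write $\hat a=a/\|a\|$, and let $\mathbb E'$ denote expectation given that both are nonzero. Let $P$ be the projection onto $\mathbf 1^\perp$. By exchangeability of the coordinates, $\mathbb E'\hat a$ is parallel to $\mathbf 1$. So
$$\mathbb E'(1-\rho(a,b))=\mathbb E'\|\hat a-\mathbb E'\hat a\|^2\ge\mathbb E'\|P\hat a\|^2.$$
Cauchy–Schwarz now gives $\mathbb E\Delta\ge(\mathbb E\|Pa\|)^2/(2m\nu^2)$.

Since $\|Pa\|^2\ge\frac12\sum_{j\le m/2}(a_{2j-1}-a_{2j})^2$, Jensen's inequality gives
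$$\mathbb E\|Pa\|\ge c\sqrt m\,\mathbb E|a_1-a_2|\ge c\sqrt m\,\mathbb E|a_1-\mu|.$$
By Lemma B.2, $\|a_1-\mu\|_4\le C\sigma$. Hölder's inequality then gives $\mathbb E|a_1-\mu|\ge c\sigma$, as required.

This proves (b) when $m_*$ is bounded. To finish (b), we show that for $m_*\ge C_0$, a large constant,
$$\mathbb P\big(\Delta\ge c\min\{1,\kappa(0)m_*/m\}\big)\ge c.\tag{9}$$

**The range of one pool.** Let $M_+$ and $M_-$ be the maximum and minimum of $\Phi_1$ on $S$. Let $w_1,\dots,w_n$ be the rows of $W_1$. We claim that, with probability at least $1/4$,
$$M_-\le C\nu,\qquad M_+-M_-\ge\omega:=c\sigma\sqrt{m_*}.\tag{10}$$

For average pooling, Markov's inequality at a fixed point gives $M_-\le10\nu$ with probability at least $0.99$. Also, $\Phi_1(x)-\Phi_1(-x)=\langle n^{-1/2}\sum_jw_j,x\rangle$. So $M_+-M_-$ is at least the norm of a standard Gaussian vector in $\mathbb R^D$. This exceeds $\sqrt{D/2}$ with probability at least $1/2$.

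For max pooling, define $s>0$ by $s^2=2\log n-\log L+10$. Then $L\le s^2\le10L$. Evaluating at a fixed point,
$$\mathbb P(M_->s)\le ne^{-s^2/2}/s\le e^{-5}.$$
On the other hand, $M_+=\max_i\|w_i\|$. Put $j=\lfloor D/2\rfloor-1$ and $u=\log n+G$, where $G=j\log(1+(\log n)/j)$ for $j\ge1$ and $G=0$ for $j=0$. The tail formula for $\chi^2_{2j+2}$ gives
$$\mathbb P(\|w_1\|^2\ge2u)\ge e^{-u}\sum_{i=0}^j\frac{u^i}{i!}\ge\frac1n,$$
because for $j\ge1$ the sum is at least $(1+u/j)^j\ge e^G$. Hence, with probability at least $1-1/e$,
$$M_+^2-s^2\ge2G+\log L-10.\tag{11}$$
For $D\ge4$ we have $D/5\le j\le D/2$. There are three cases.

- If $D<L$, then $2G+\log L\ge cD\log(eL/D)=c\sqrt{m_*}$. For $D=2,3$ this comes from the term $\log L$. Since $m_*\ge C_0$ and $\sqrt{m_*}\le L$, (11) gives $M_+-s\ge c\sqrt{m_*/L}$.
- If $L\le D\le80L$, then $L$ is large and $G\ge cL$. So (11) gives $M_+-s\ge c\sqrt D$.
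- If $D>80L$, then $s\le\sqrt{D/8}$, while $M_+\ge\|w_1\|\ge\sqrt{D/2}$ with probability at least $1/2$.

Since $\sigma\asymp L^{-1/2}$, each case proves (10).

**From one pool to an angle.** Condition on a block $W_1$ satisfying (10). Since $S$ is connected, there are $x,y\in S$ with
$$0<\beta:=\Phi_1(y)\le C\nu,\qquad\Phi_1(x)\ge\beta+\omega/2.$$
Let $B_x$ and $B_y$ be the norms of the other $m-1$ coordinates of their features. This pair is exchangeable, with $\mathbb EB_x^2=(m-1)\nu^2$ and $\mathbb EB_x^4\le Cm^2\nu^4$.

The Paley–Zygmund and Markov inequalities place $\max(B_x,B_y)$ in $[c\nu\sqrt m,\,C\nu\sqrt m]$ with probability at least $c$. By exchangeability, with probability at least $c$ we have both $B_x\le B_y$ and $B_y\asymp\nu\sqrt m$. On this event, compare the angles of the two features with the first coordinate axis:
$$\angle(\Phi(x),\Phi(y))\ge\arctan\frac{\beta+\omega/2}{B_y}-\arctan\frac\beta{B_y}\ge c\min\Big\{1,\frac\omega{\nu\sqrt m}\Big\}.$$
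The last step uses $\beta/B_y\le C$. This proves (9), and hence (b).

**Part (c).** Suppose $m\le c_1m_*$ for a small constant $c_1$. In particular, $m_*\ge C_0$.

If $m<D$, the Borsuk–Ulam pair from Section 3 violates the conclusion of Theorem 4.2, because $\kappa(-1)>0$.

If $m\ge D$, the pooling must be max pooling. Then $D\le c_1m_*\le Cc_1DL$, so $\kappa(0)\le C/L^2\le Cc_1^2$. The conclusion of Theorem 4.2 would imply $\Delta\le3\kappa(0)$. But for small enough $c_1$, (9) gives
$$\Delta\ge c\min\{1,\kappa(0)/c_1\}>3\kappa(0)$$
with probability at least $c$. ∎

## E PROOF OF THEOREM 4.5

Extend the kernel $W$ by zero to $(\mathbb Z/d\mathbb Z)^2$. Its norm is independent of its direction, so the factor $\mathbb E\|W\|^2$ cancels in $\mathcal C$. We may therefore work with $Z=W*x/\|W\|$ and $Z'=W*y/\|W\|$. Given $W$, the field $Z$ is stationary Gaussian with correlations
$$\gamma_u=\|W\|^{-2}\sum_jW_jW_{j+u},$$
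and $Z'$ is its $\tau$-correlated copy. Almost surely $\gamma_u<1$ for $u\ne0$, since equality would make $W$ periodic.

Independence of norm and direction gives
$$\mathbb E\sum_u\gamma_u=\frac{\mathbb E(\sum_jW_j)^2}{\mathbb E\|W\|^2}=1.$$
Each unnormalized Fourier coefficient $\widehat W(\zeta)$ has Gaussian real and imaginary parts, with total variance $k^2$. So $\mathbb E|\widehat W(\zeta)|^4\le3k^4$. By Parseval's identity and the same independence, $\Gamma=\sum_u\gamma_u^2$ satisfies
$$\mathbb E\Gamma=\frac{n^{-1}\sum_\zeta\mathbb E|\widehat W(\zeta)|^4}{\mathbb E\|W\|^4}\le3.$$

**Max pooling.** In the notation of Lemma A.1, applied conditionally on $W$,
$$1-\mathcal C=\mathbb E_Wv(\tau)\big/\mathbb EM^2.$$
We have $\mathbb E\Gamma^{1/3}\le3^{1/3}$ and $\mathbb P(\Gamma\le6)\ge1/2$. The lemma shows that the numerator has order $\min\{1-\tau,1/L\}$ and the denominator has order $L$. By Theorem 4.1, $1-\mathcal C\asymp\kappa(\tau)$.

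**Average pooling.** Since $\hat r'(s)=\frac12+\frac1\pi\arcsin s$, we can write $\hat r(s)=\sum_{l\ge0}b_ls^l$ with $b_0=1/\pi$, all $b_l\ge0$, and $b_l=0$ for odd $l\ge3$. The arccosine formula gives
$$\mathbb E[\varphi(Z)\varphi(Z')\mid W]=\tfrac12\sum_u\hat r(\tau\gamma_u).$$
With $\theta_l=\mathbb E\sum_u\gamma_u^l$, it follows that
$$1-\mathcal C=\frac{\sum_{l\ge1}b_l\theta_l(1-\tau^l)}{n/\pi+\sum_{l\ge1}b_l\theta_l}.$$
Here $\theta_1=1$, and $1\le\theta_l\le\mathbb E\Gamma\le3$ for even $l\ge2$. Replacing every $\theta_l$ by $1$ gives exactly $\kappa(\tau)$. Hence $\kappa(\tau)/3\le1-\mathcal C\le3\kappa(\tau)$. ∎
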